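\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dMK}{d_G^{(\kappa)}}
\newcommand{\VI}{\mathrm{VI}}
\newcommand{\zero}{\hat 0}
\newcommand{\one}{\hat 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{On the Uniqueness of Graph-Informed Distances Between Graph Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance between graph partitions should reflect the graph, but many such distances can be constructed and it is unclear how to choose among them. For set partitions, Meil\u{a}'s axioms single out the variation of information. We determine what these axioms allow when the distance may depend on the graph in an arbitrary way. Every distance that is aligned with the partition lattice, adds over blocks and scales with the number of copies of the graph is the sum of a multiple of the ordinary variation of information and a distance that sees only cut edges. If the diameter is at most quadratic in the number of vertices, the second term is a multiple of the graph-informed Mirkin distance, up to an error per edge that vanishes uniformly as the average degree grows. Under invariance to duplication of vertices the answer is exact: vertex weights admit only the variation of information, and edge weights admit only the graph-informed Mirkin distance. We also list all the metrics in this class that have subexponential diameter and satisfy the local graph-aware refinement criterion, and we derive split awareness under stochastic block models from the axioms.
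\end{abstract}

\noindent\textbf{Keywords:} axiomatic characterization; community detection; graph partition; Mirkin distance; supermodularity; variation of information

\section{Introduction}
Partitions of a graph are the output of community detection \citep{lancichinetti2009} and of spatial clustering \citep{luo2021}. A distance between partitions is needed to benchmark these methods and to summarize a posterior distribution \citep{wade2018}. The choice of distance matters: \citet{poulin2021} showed that measures that use the graph and measures that ignore it can rank the same algorithms in opposite orders.

For set partitions, the choice is guided by axioms. \citet{mirkin1970} characterized the pair-counting distance. \citet{meila2005,meila2007} characterized the variation of information by alignment with the lattice of partitions, additivity over blocks and a scale condition, and obtained the pair-counting distance by changing the block weights and the scale. Alignment is closely tied to the classical construction of metrics from supermodular functions \citep{monjardet1981,rossi2015}. For graph partitions, the literature has concentrated on constructions. These include Hamming distances between multicuts \citep{hornakova2017}, edge-classification indices \citep{poulin2021} and transport distances \citep{abrishami2020}. Most recently, \citet{bsm2026} gave two general constructions of metrics on contiguous partitions. The first compares induced edge partitions and yields graph-informed versions of the variation of information and the van Dongen distance. The second compares cut sets and yields a graph-informed Mirkin distance. They proved that all three distances satisfy a local refinement criterion and order splits correctly under stochastic block models. These properties do not distinguish among the three, and they leave open which graph-informed distances retain the structure that justifies the variation of information.

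Our contribution is to answer this question without assuming any formula for the distance. On a set, a block is described by its size, so the axioms concern a function of one integer. On a graph, the unknown is a function on all finite graphs. We first show that the graph can enter the distance only through the cut sets. We then prove our main result, that under a quadratic bound on the diameter the cut term is asymptotically a multiple of the graph-informed Mirkin distance, and we deduce an exact characterization of that distance. Finally, we classify the distances that satisfy the refinement criterion and show that split awareness follows from the axioms. The closest precedent for the main result is the theorem of \citet{kalai1990} that the rank of a non-trivial isomorphism-invariant matroid on graph edges grows at most linearly in the number of vertices; see also \citet[Lemma 2.1]{garamvolgyi2024}. We borrow from it the idea of attaching a fixed structure to every vertex. That argument adds one edge at a time, whereas our axioms compare a graph only with its induced subgraphs, and most of the proof is spent overcoming this difference.

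\section{Characterization of graph-informed metrics}\label{sec:char}
All graphs are finite, simple and undirected, and they need not be connected. For $G=(V,E)$, write $n=|V|$ and $m=|E|$, let $\chi(G)$ be the chromatic number, and let $G[S]$ be the subgraph induced by $S\subseteq V$. Let $\Pi(V)$ be the set of partitions of $V$, and let $\Pi_G(V)$ be the set of contiguous partitions, whose blocks induce connected subgraphs. We write $P\le Q$ if $P$ refines $Q$, and $P\wedge Q$ for the partition into non-empty intersections of blocks. The partition into singletons is $\zero$, and $\one=\{V\}$. Let $E_0(P)$ be the set of edges joining different blocks of $P$, so that $E_0(P\wedge Q)=E_0(P)\cup E_0(Q)$. With $H(P)=-\sum_{C\in P}(|C|/n)\log(|C|/n)$, the ordinary variation of information and the graph-informed Mirkin distance are
\[
\VI(P,Q)=2H(P\wedge Q)-H(P)-H(Q),\qquad \dMK(P,Q)=|E_0(P)\triangle E_0(Q)|.
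\]

\begin{definition}[Aligned distance]\label{def:aligned}
Let $D=(D_G)$ assign to every graph $G$ a pseudo-metric $D_G$ on $\Pi(V)$, invariantly under graph isomorphisms. We call $D$ an \emph{aligned distance} if

\noindent(a) $D_G(P,R)=D_G(P,Q)+D_G(Q,R)$ whenever $P\le Q\le R$;

\noindent(b) $D_G(P,Q)=D_G(P,P\wedge Q)+D_G(P\wedge Q,Q)$ for all $P,Q$;

\noindent(c) $D_G(P,Q)=\sum_{C\in A}D_{G[C]}(P|_C,Q|_C)$ whenever $P\le A$ and $Q\le A$.
\end{definition}

Conditions (a) and (b) are the lattice axioms of \citet{meila2005}. Condition (c) is her convex additivity, written without normalization. For $D_G/n$ it gives the block $C$ its share $|C|/n$ of the vertices. If $D$ vanishes on edgeless graphs, then for $D_G/m$ it gives each block its share of the edges.

A normalized distance should not change when the data are repeated. A graph can be repeated in two ways, both on the vertex set $V\times\{1,\ldots,k\}$. The graph $kG$ consists of $k$ disjoint copies of $G$. In the \emph{blow-up} $G^{(k)}$, the vertices $(u,i)$ and $(v,j)$ are adjacent whenever $u$ and $v$ are. In both cases $P$ lifts to the partition $P^{(k)}$ with blocks $C\times\{1,\ldots,k\}$, $C\in P$.

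\begin{definition}[Extensive and cut-based distances]
An aligned distance is \emph{extensive} if $D_{kG}(P^{(k)},Q^{(k)})=kD_G(P,Q)$ for all $G$, $P$, $Q$ and $k$. It is \emph{cut-based} if, for each $G$, the value $D_G(P,Q)$ depends only on $E_0(P)$ and $E_0(Q)$.
\end{definition}

\begin{theorem}[Decomposition]\label{thm:split}
The extensive aligned distances are exactly the sums
\[
D_G=a\,n\,\VI+D_G^{\partial},
\]
where $a\ge0$ and $D^{\partial}$ is a cut-based aligned distance. The decomposition is unique.
\end{theorem}

\begin{remark}
One could instead impose Definition~\ref{def:aligned} only on contiguous partitions, replacing each block of $P\wedge Q$ by its connected components. Such a distance extends to a cut-based aligned distance, by replacing the blocks of each argument by their components. Our results therefore cover this reading of the axioms too, with $a=0$ and with extensivity automatic.
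\end{remark}

\noindent\textit{Examples.}
For a graph invariant $f$, write
\[
f(P)=\sum_{C\in P}f(G[C]),\qquad D^f_G(P,Q)=f(P)+f(Q)-2f(P\wedge Q).
\]
The choice $f=n\log n$ gives $n\,\VI$, and $f=m$ gives $\dMK$. Other cut-based aligned distances arise when $f$ is the cycle rank, the number of copies of a fixed connected graph with at least one edge, or $\sum_v h(\deg v)$ for a convex non-decreasing $h$ with $h(0)=0$; see Appendix~\ref{app:pot}.

The cut-based aligned distances thus form an infinite-dimensional cone. The next theorem shows that this freedom disappears on graphs of large average degree, provided that the diameter is at most of the order of the number of vertex pairs.

\begin{theorem}[Universality of the graph-informed Mirkin distance]\label{thm:univ}
Let $D$ be an extensive aligned distance such that $D_G\le C_0n^2$ for some constant $C_0$ and all $G$. Let $a$ and $D^\partial$ be as in Theorem~\ref{thm:split}. There is a constant $b\ge0$ for which the following hold.

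\noindent(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $G$ and all $P,Q\in\Pi(V)$,
\[
0\le a\,n\,\VI(P,Q)+b\,\dMK(P,Q)-D_G(P,Q)\le\varepsilon m+C_\varepsilon n .
\]

\noindent(ii) With $c=D^\partial_{K_2}(\zero,\one)$, every graph satisfies $c\,\chi(G)^{-2}\dMK\le D^\partial_G\le b\,\dMK$.

\noindent(iii) If the largest diameter of $D_G$ over graphs with $n$ vertices is $o(n^2)$, then $b=0$ and $D_G=a\,n\,\VI$.
\end{theorem}

Part (i) is uniform over all graphs and all pairs of partitions, including partitions fitted to the graph. Part (ii) covers sparse spatial graphs. If $D^\partial$ is a metric on contiguous partitions, then $c>0$, and on planar or bounded-degree graphs $D^\partial$ is within constant factors of $\dMK$. Part (iii) is an impossibility statement: if $D_G/n$ keeps the logarithmic range of the variation of information, then it ignores the graph altogether.

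\begin{remark}
Theorem~\ref{thm:univ} is sharp in three respects. First, no rate holds in (i). Take $f=m-\sum_v\sigma(\deg v)$, where $\sigma$ is concave and non-decreasing, $\sigma(0)=0$, $\sigma(1)<1/2$, and $\sigma(t)/t\to0$ arbitrarily slowly. Then $a=0$, $b=1$, and the error at $(\zero,\one)$ is $\sum_v\sigma(\deg v)$. Second, the quadratic bound cannot be relaxed, since (i) fails for $f=\sum_vh(\deg v)$ whenever $h(t)/t\to\infty$, however slowly. Third, extensivity is needed, since the pair-counting distance, with $f=n(n-1)/2$, is aligned and violates (i) on edgeless graphs.
\end{remark}

The following theorem does not assume extensivity.

\begin{theorem}[Uniqueness under vertex and edge weights]\label{thm:exact}
Let $D$ be an aligned distance.

\noindent(i) The normalized distance $D_G/n$ is unchanged by all blow-ups if and only if $D_G=a\,n\,\VI$ for a constant $a\ge0$.

\noindent(ii) Suppose that $D$ vanishes on edgeless graphs. The normalized distance $D_G/m$, defined for $m>0$, is unchanged by all blow-ups if and only if $D_G=b\,\dMK$ for a constant $b\ge0$.

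\noindent(iii) Suppose only that $D_G\le C_0m$ for all $G$. Then $D$ is cut-based, and there is a constant $b\ge0$ such that
\[
\max_{P,Q\in\Pi(V)}m^{-1}\bigl|D_G(P,Q)-b\,\dMK(P,Q)\bigr|\to0
\]
along every sequence of graphs with $m/n\to\infty$.
\end{theorem}

\begin{remark}
The two edge-partition distances of \citet{bsm2026} already violate (a). Their construction places all cut edges in one class with a marker $\star$, so it maps $\zero$ to $\{E\cup\{\star\}\}$ and $\one$ to $\{\{\star\},E\}$. The graph-informed variation of information between $\zero$ and $\one$ is therefore $O(m^{-1}\log m)$, and the graph-informed van Dongen distance is $1/(m+1)$. On a long path, the distances from $\one$ to the bisection tend to $\log2$ and $1/2$. By Theorem~\ref{thm:exact}, a modification that restores the axioms and blow-up invariance, under vertex or edge weights, must be a multiple of $\VI$ or of $\dMK/m$.
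\end{remark}

\section{Graph-aware properties of aligned distances}
We now revisit the two kinds of graph awareness studied by \citet{bsm2026}. The first leads to an exact classification, valid on sparse graphs as well as dense ones. The second follows from Theorem~\ref{thm:univ}.

\subsection{Local refinement criterion}
Let $B$ be obtained from $A\in\Pi_G(V)$ by splitting one block into connected sets $C_1$ and $C_2$. Let $e_{11}$, $e_{22}$ and $e_{12}$ count the edges inside $C_1$, inside $C_2$ and between them. The local graph-aware refinement criterion of \citet[Definition 3]{bsm2026} is equivalent to requiring that, for fixed $G$ and $A$, the distance from $A$ to $B$ depend only on $e_{12}$ and the unordered pair $e_{11},e_{22}$.

For a function $w$ on the non-negative integers and $T\subseteq E$, let $\Psi_w(T)$ be the sum of $w(|E(X)|)$ over the components $X$ of $(V,E\setminus T)$.

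\begin{theorem}[Classification under the refinement criterion]\label{thm:class}
Let $D$ be an extensive aligned distance that, for every $G$, is a metric on $\Pi_G(V)$ and satisfies the refinement criterion at every $A\in\Pi_G(V)$. Then exactly one of the following holds.

\noindent(i) There are a convex, non-increasing function $w\ge0$ and a constant $b>2w(0)-w(1)$ such that
\[
D_G(P,Q)=b\,\dMK(P,Q)+\Psi_w\{E_0(P)\}+\Psi_w\{E_0(Q)\}-2\Psi_w\{E_0(P)\cup E_0(Q)\}.
\]

\noindent(ii) For every $\lambda\in(1,\sqrt2)$, all connected graphs with sufficiently many edges satisfy $D_G(\zero,\one)\ge\lambda^m$.

\noindent Conversely, every distance in (i) has the assumed properties and satisfies
\[
\{b+w(1)-2w(0)\}\,\dMK\le D_G\le b\,\dMK.
\]
The constant $\sqrt2$ in (ii) cannot be increased.
\end{theorem}

In case (i), a split costs $b\,e_{12}+w(e_{11}+e_{22}+e_{12})-w(e_{11})-w(e_{22})$, which is the Mirkin cost less a bounded rebate. Costs of entropy or polynomial type, built from $m\log m$ or $m^2$, are excluded. If the cost may also depend on the numbers of vertices, and the requirement is imposed on all splits, exactly two parameters remain.

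\begin{corollary}[Distances determined by counts]\label{cor:counts}
Let $D$ be an extensive aligned distance. Suppose that $D_G(\one,\{C_1,C_2\})$ is the same function of $(|C_1|,|C_2|,e_{11},e_{22},e_{12})$ for all graphs and all two-block partitions, contiguous or not. Then $D_G=a\,n\,\VI+b\,\dMK$ for constants $a,b\ge0$.
\end{corollary}

\subsection{Inter-community and intra-community split awareness}
\citet{bsm2026} consider two stochastic block models with fixed edge probabilities in $(0,1)$. In the inter-community model, three communities $g_1,g_2,g_3$ have limiting proportions $\lambda_i>0$ and between-community probabilities $q_{ij}$. The partitions are $A=\one$, $B_1=\{g_1,g_2\cup g_3\}$ and $B_2=\{g_3,g_1\cup g_2\}$. In the intra-community model, $A$ consists of two equal-sized communities with internal probabilities $p_1$ and $p_2$, and $B_i$ splits the $i$th into two prescribed parts with size ratio $r$. They prove the limits below for $\dMK$, with $b=1$, in their Theorems 4(i) and 5(i).

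\begin{corollary}[Split awareness from the axioms]\label{cor:sbm}
Let $D$ satisfy the hypotheses of Theorem~\ref{thm:univ} and not be a multiple of $n\,\VI$. Then $b>0$, and the following limits hold almost surely.

\noindent(i) In the inter-community model with $\lambda_1q_{12}>\lambda_3q_{23}$,
\[
n^{-2}\{D_G(A,B_1)-D_G(A,B_2)\}\to b\lambda_2(\lambda_1q_{12}-\lambda_3q_{23})>0.
\]

\noindent(ii) In the intra-community model with $p_1>p_2$,
\[
n^{-2}\{D_G(A,B_1)-D_G(A,B_2)\}\to \frac{b\,r(p_1-p_2)}{4(r+1)^2}>0.
\]
\end{corollary}

\section{Conclusion}
The axioms that justify the variation of information leave little freedom on graphs. Under extensivity and a quadratic bound on the diameter, a distance consists of an entropy term that ignores the graph and a cut term that is asymptotically the graph-informed Mirkin distance. This supports $a\,n\,\VI+b\,\dMK$ as a loss for graph partitions, and gives an axiomatic basis to the advice of \citet{poulin2021} to use graph-agnostic and graph-aware measures together. Our results concern distances that are defined on all finite graphs and that price a block through its induced subgraph. It remains open what happens for distances defined only on planar graphs, and for distances in which the price of a block also depends on its surroundings, as in degree-weighted entropies.

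\newpage
\appendix
\section{Preliminary lemmas}\label{app:pot}
Let $I_k$ be the edgeless graph on $k$ vertices. Let $e(S)$ count the edges inside $S$, and $e(S,T)$ the edges between disjoint sets $S$ and $T$. \emph{Twins} are pairwise non-adjacent vertices with the same neighbourhood. For a graph invariant $f$, write $f(S)=f(G[S])$, with $f(\varnothing)=0$, and $f(A\mid S)=f(A\cup S)-f(S)$ for disjoint $A$ and $S$. Call $f$ \emph{additive} if $f(G)$ is the sum of its values on the components of $G$. Call $f$ a \emph{potential} if $f(I_1)=0$ and, for every $G$ and all $P,Q\in\Pi(V)$,
\begin{equation}\label{eq:S}
f(P)+f(Q)\le f(G)+f(P\wedge Q).
\end{equation}
The first lemma adapts the standard correspondence between lattice metrics and supermodular functions \citep{monjardet1981}.

\begin{lemma}\label{lem:pot}
The aligned distances are exactly the $D^f$ with $f$ a potential. For every potential $f$:

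\noindent(i) $0\le f(P)\le f(Q)$ if $P\le Q$, and $f(G)=D^f_G(\zero,\one)$ is the diameter of $D^f_G$;

\noindent(ii) $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$, so $f(A\mid S)$ is non-negative and non-decreasing in $S$;

\noindent(iii) $D^f$ is cut-based if and only if $f$ is additive, and in that case it is extensive.
\end{lemma}

\begin{proof}
Given an aligned $D$, put $f(G)=D_G(\zero,\one)$. Condition (c) gives $D_G(\zero,P)=f(P)$, and then (a) and (b) give $D=D^f$. The inequality $D_G(P,Q)\le D_G(P,\one)+D_G(\one,Q)$ is \eqref{eq:S}.

Conversely, let $f$ be a potential. Taking $P=Q$ in \eqref{eq:S} gives $f(P)\le f(G)$. Applied within blocks, this gives the monotonicity in (i). Applying \eqref{eq:S} within each block of $Q$ gives
\[
f(P\wedge Q)+f(Q\wedge R)\le f(Q)+f(P\wedge Q\wedge R)\le f(Q)+f(P\wedge R),
\]
which is the triangle inequality for $D^f$. Conditions (a)--(c) are immediate, and \eqref{eq:S} gives $D^f_G\le f(G)$.

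For (ii), apply \eqref{eq:S} in $G[S\cup T]$ to the partitions formed by $S$ and singletons, and by $T$ and singletons. For (iii), if $f$ is additive, then $f(P)$ is the value of $f$ on $(V,E\setminus E_0(P))$, so $D^f$ is cut-based and extensive. If $D^f$ is cut-based, then the partition into components is at distance zero from $\one$, so $f$ is additive.
\end{proof}

Inequality \eqref{eq:S} holds whenever $f(P)=\Gamma\{E\setminus E_0(P)\}$ for a non-decreasing supermodular function $\Gamma$ on subsets of $E$. This verifies the cut-based examples of Section~\ref{sec:char}. For $\ell(G)=n\log n$, inequality \eqref{eq:S} is the subadditivity of entropy. It is an equality when $P$ and $Q$ are \emph{independent}, meaning that $|C\cap C'|=|C||C'|/n$ for all $C\in P$ and $C'\in Q$.

\begin{lemma}\label{lem:log}
Let $f$ be a potential with $f(I_{kl})=kf(I_l)+lf(I_k)$ for all $k,l\ge1$. Then $f(I_k)=ak\log k$ for some $a\ge0$. The invariant $g=f-a\ell$ vanishes on edgeless graphs and satisfies \eqref{eq:S} for independent $P$ and $Q$.
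\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pot}(ii), $f(I_k)$ is convex in $k\ge0$, so $u(k)=f(I_k)/k$ is non-decreasing. Also $u(kl)=u(k)+u(l)$. If $2^j\le k^t<2^{j+1}$, then $ju(2)\le tu(k)\le(j+1)u(2)$. Letting $t\to\infty$ gives $u(k)=u(2)\log_2k$. The last assertion follows from the equality case for $\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm:split}}
\begin{proof}
Every sum of the stated form is extensive and aligned by Lemma~\ref{lem:pot}. The constant $a$ is determined by $D_{I_2}$, which gives uniqueness.

Let $D=D^f$ be extensive. Applied to $\zero$ and $\one$, extensivity reads
\begin{equation}\label{eq:ext}
f(kG)=kf(G)+nf(I_k).
\end{equation}
Taking $G=I_l$ shows that Lemma~\ref{lem:log} applies, and then \eqref{eq:ext} gives $g(kG)=kg(G)$. We must show that $g$ is an additive potential. Let $Z$ be the disjoint union of graphs $X$ and $Y$ with $x$ and $y$ vertices, and put $z=x+y$.

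\step{Superadditivity.}
Index the vertices of $zZ$ by $(v,i)\in\Z_z^2$, where $i$ is the copy. Let $P=\{zX,zY\}$, and let $Q$ group the vertices by $v+i$. Each block of $Q$ contains each value of $v$ once, so $P$ and $Q$ are independent. Each block of $Q$ also meets each copy once, so it is edgeless. Thus \eqref{eq:S} for $g$ gives $zg(X)+zg(Y)\le zg(Z)$.

\step{Subadditivity.}
Form a $z\times z$ array of disjoint graphs. Cell $(i,j)$ holds $yX$ if the residue of $i+j$ modulo $z$ is less than $x$, and holds $xY$ otherwise. Every cell has $xy$ vertices, so the partitions into rows and into columns are independent. Every row and column is a copy of $xyZ$, and the whole graph is $zxyZ$. Hence
\[
2zxy\,g(Z)\le zxy\,g(Z)+zxy\{g(X)+g(Y)\}.
\]
Together with the previous step, this gives $g(Z)=g(X)+g(Y)$. So $g$ is additive.

\step{Removing independence.}
Let $P,Q\in\Pi(V)$ be arbitrary, with surjective block labels $p:V\to\Z_k$ and $q:V\to\Z_l$. Take $kl$ copies of $G$, indexed by $(i,j)\in\Z_k\times\Z_l$. Define $P'$ and $Q'$ by giving vertex $v$ of copy $(i,j)$ the labels $p(v)+i$ and $q(v)+j$. Every pair of labels occurs exactly $n$ times, so $P'$ and $Q'$ are independent. On each copy they restrict to $P$ and $Q$. By additivity, inequality \eqref{eq:S} for $g$ at $(P',Q')$ is $kl$ times the same inequality at $(P,Q)$. Hence $g$ is a potential, and we take $D^\partial=D^g$.
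\end{proof}

\section{Proof of Theorem \ref{thm:univ}}
Let $g$ be the additive potential of $D^\partial$. Put
\[
\gamma=\limsup_{n\to\infty}n^{-2}\max_{|V|=n}g(G)\le C_0,\qquad b=\sup_{G:\,m>0}g(G)/m .
\]
We first show that no cut costs more than $b$ per edge. We then show that the deficit $bm-g$ is small on every graph of large average degree.

\begin{lemma}\label{lem:upper}
We have $b\le4\gamma$. Moreover, $g(A\cup B)-g(A)-g(B)\le b\,e(A,B)$ for all disjoint vertex sets $A$ and $B$ in any graph.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:pot}(ii) throughout. Let $v$ have neighbourhood $N$, and put $\xi=g(v\mid V\setminus v)$. Replace $v$ by $k$ twins to obtain $G_k$, so that $g(G_k)\ge g(G-v)+k\xi$. Deleting $N$ isolates the twins, so additivity gives $g(G_k-N)\le g(G-v)$. Therefore
\[
k\xi\le g(G_k)-g(G_k-N)\le\sum_{u\in N}\{g(G_k)-g(G_k-u)\}.
\]
If $N$ is empty, then $\xi=0$. Otherwise some term of the sum is at least $k\xi/|N|$. Replacing that vertex $u$ by $k$ twins gives a graph on $n+2k-2$ vertices with potential at least $k^2\xi/|N|$. Letting $k\to\infty$ gives $\xi\le4\gamma|N|$. Building any graph one vertex at a time now gives $g\le4\gamma m$.

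For the second assertion, put $\xi=g(A\cup B)-g(A)-g(B)$. Take copies $A_1,\ldots,A_k$ of $G[A]$ and $B_1,\ldots,B_k$ of $G[B]$. Join every $A_i$ to every $B_j$ as $A$ is joined to $B$, and add no other edges. Let $U=\bigcup_iA_i$. Since $g(A_i\mid B_j)=g(A)+\xi$, we have $g(U\cup B_j)\ge kg(A)+k\xi$. Since $g(U)=kg(A)$, it follows that $g(B_j\mid U)\ge k\xi$. The whole graph thus has potential at least $k^2\xi$, and it has $k^2e(A,B)+O(k)$ edges. Letting $k\to\infty$ gives $\xi\le b\,e(A,B)$.
\end{proof}

If $b=0$, then $g=0$ and the theorem holds. Otherwise rescale $D$ so that $b=1$, and define the \emph{deficit} $\delta(G)=m-g(G)$. It is additive, satisfies $0\le\delta\le m$, and has $\inf_G\delta(G)/m=0$. Lemma~\ref{lem:upper} gives $\delta(A\cup B)\ge\delta(A)+\delta(B)$. Hence $\delta$ does not decrease when vertices are added, and $\delta(P)\le\delta(Q)$ if $P\le Q$. It follows that
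\begin{equation}\label{eq:gap}
0\le\dMK(P,Q)-D^g_G(P,Q)=\delta(P)+\delta(Q)-2\delta(P\wedge Q)\le2\delta(G).
\end{equation}
By Lemma~\ref{lem:pot}(ii) for $g$, for pairwise disjoint $\{v\}$, $S$ and $T$,
\begin{equation}\label{eq:sub}
\delta(v\mid S\cup T)\le\delta(v\mid S)+e(v,T),\qquad\text{and hence}\qquad
\delta(T\mid S)\le\sum_{u\in T}\delta(u\mid S)+e(T).
\end{equation}

Let $X\vee I_k$ be the graph $X$ together with $k$ twins adjacent to all of $X$. By \eqref{eq:sub}, the increments $\Delta_k(X)=\delta(X\vee I_{k+1})-\delta(X\vee I_k)\ge0$ are non-increasing in $k\ge0$. So $\mu(X)=\lim_k\delta(X\vee I_k)/k$ exists, and $\mu(\varnothing)=0$. Also, for $k\ge1$ and $X$ with at most $t$ vertices,
\begin{equation}\label{eq:theta}
\Delta_k(X)\le\theta(t,k),\qquad\text{where}\quad\theta(t,k)=k^{-1}\max_{|V(Y)|\le t}\delta(Y\vee I_k).
\end{equation}
The next lemma shows that a vertex with many twins adds little to the deficit.

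\begin{lemma}\label{lem:twin}
For every $\eta>0$ there is $L_\eta$ such that $\theta(t,k)\le L_\eta+\eta t+t^2/k$ for all $t\ge0$ and $k\ge L_\eta$.
\end{lemma}

\begin{proof}
Choose a graph with $\delta<\eta m$ and build it one vertex at a time. At some step a vertex $v$ is added to a set $S$ with $\delta(v\mid S)<\eta|N|$, where $N$ is the graph induced by the neighbours of $v$ in $S$. Add $k$ twins in place of $v$. By monotonicity and \eqref{eq:sub},
\[
\delta(N\vee I_k)\le\delta(S)+k\,\delta(v\mid S),
\]
so $\mu(N)<\eta|N|$. Now build $N$ one vertex at a time. At some step a vertex $u$ is added to a possibly empty graph $M$ with $\mu(M+u)-\mu(M)<\eta$. Thus there is $k_0$ such that
\[
\delta\{(M+u)\vee I_k\}-\delta(M\vee I_k)\le\eta k\qquad(k\ge k_0).
\]
Let $Y$ have at most $t$ vertices. Form $Y'$ from disjoint copies of $Y$ and $M$ by joining every vertex of $Y$ to the neighbours of $u$ in $M$. By monotonicity and \eqref{eq:sub}, for $k\ge k_0$,
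\[
\delta(Y\vee I_k)\le\delta(Y'\vee I_k)\le\delta(M\vee I_k)+t\eta k+t^2 .
\]
Since $\delta(M\vee I_k)\le|M|^2+|M|k$, we may take $L_\eta=\max(1,k_0,|M|^2+|M|)$.
\end{proof}

A general graph has no twins. The following construction supplies them, and shares them among many copies of the graph so that their own cost is negligible.

\begin{lemma}\label{lem:layer}
Let $V$ be the disjoint union of possibly empty layers $V_1,\ldots,V_J$, and let $k_1,\ldots,k_J$ be positive integers. For $v\in V_j$ put $t_v=\deg v+\sum_{i>j}k_i$. Then
\[
\delta(G)\le\sum_{j=1}^J\Bigl\{e(V_j)+\sum_{v\in V_j}\theta(t_v,k_j)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $\rho$ disjoint copies of $G$ and one complete multipartite graph $W$ with parts $W_j$ of sizes $k_j$. Whenever $j<i$, join every copy of every vertex of $V_j$ to all of $W_i$. Call the result $G'$. Build $G'$ by adding first $W$, then all copies of $V_1$, then all copies of $V_2$, and so on. Let $S_j$ be the set present just before layer $j$ is added.

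Let $v'$ be a copy of $v\in V_j$, and let $N$ be its neighbourhood in $S_j$. The set $N$ consists of $\bigcup_{i>j}W_i$ and at most $\deg v$ vertices from earlier layers, so $|N|\le t_v$. The set $W_j\subseteq S_j$ is independent, is completely joined to $N$, and contains no neighbour of $v'$. Since $v'$ has no neighbours in $S_j\setminus N$, \eqref{eq:sub} and \eqref{eq:theta} give
\[
\delta(v'\mid S_j)\le\delta(v'\mid N\cup W_j)=\Delta_{k_j}(G'[N])\le\theta(t_v,k_j).
\]
By additivity, monotonicity and the second part of \eqref{eq:sub},
\[
\rho\,\delta(G)\le\delta(G')\le\delta(W)+\rho\sum_{j=1}^J\Bigl\{e(V_j)+\sum_{v\in V_j}\theta(t_v,k_j)\Bigr\}.
\]
Divide by $\rho$ and let $\rho\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
We apply Lemma~\ref{lem:layer} twice. Both times we use the fact that every graph has a colouring with $q$ colours in which at most $m/q$ edges are monochromatic, as a random colouring shows.

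\step{Dense graphs.}
Let $\omega(t)$ be the largest deficit of a graph with at most $t$ vertices. We claim that $\omega(t)=o(t^2)$. Fix $q$, and for $j=q,q-1,\ldots,1$ define
\[
R_j=1+\sum_{i>j}r_i,\qquad r_j=qR_j^2.
\]
These numbers depend only on $q$. For a graph on $n\ge L_\eta$ vertices, take the colour classes as layers, with $k_j=r_jn$. Then $t_v\le R_jn$ on $V_j$, and Lemma~\ref{lem:twin} gives $\theta(t_v,k_j)\le L_\eta+\eta R_1n+n/q$. By Lemma~\ref{lem:layer},
\[
\omega(n)\le2n^2/q+\eta R_1n^2+L_\eta n .
\]
Divide by $n^2$, and let $n\to\infty$, then $\eta\to0$, then $q\to\infty$. This proves the claim.

\step{Arbitrary graphs.}
Fix $q$ again, and discard the isolated vertices, which do not affect $\delta$. For each colour and each $s\ge0$ with $2^s\le n$, form the layer of vertices of that colour with $2^s\le\deg v<2^{s+1}$, and assign it the integer $2^s$. Order the layers by decreasing $s$. A vertex $v$ in a layer $j$ with index $s$ satisfies
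\[
t_v+k_j\le2^{s+1}+q(2^s+2^{s-1}+\cdots+1)\le(2q+2)2^s .
\]
By definition, $\theta(t,k)\le\omega(t+k)/k$. The claim therefore gives a constant $L'_q$, independent of $s$ and $G$, such that
\[
\theta(t_v,k_j)\le2^{-s}\omega\{(2q+2)2^s\}\le 2^s/q+L'_q\le(\deg v)/q+L'_q .
\]
Lemma~\ref{lem:layer} now yields $\delta(G)\le3m/q+L'_qn$. With \eqref{eq:gap}, this proves (i) and the upper bound in (ii).

\step{The lower bound in (ii).}
Write $\chi=\chi(G)$ and note that $c=g(K_2)$. Adding leaves one at a time shows that a star with $t$ leaves has potential at least $ct$. Any $t$ neighbours of a vertex contain an independent set of size at least $t/\chi$. Hence $g(v\mid S)\ge c\,e(v,S)/\chi$, and so $g(S)\ge c\,e(S)/\chi$ for all $S\subseteq V$.

By (b), it suffices to treat $P\le Q$. Fix a proper colouring of $G$ by $\Z_\chi$, and shift the colours in each block of $P$ by an independent uniform element of $\Z_\chi$. Let $R$ split the blocks of $Q$ according to the shifted colours. Each edge of $E_0(P)\setminus E_0(Q)$ lies inside a block of $R$ with probability $1/\chi$. So some choice of shifts gives $g(R)\ge c\chi^{-2}\dMK(P,Q)$. The blocks of $P\wedge R$ are edgeless, so \eqref{eq:S} within the blocks of $Q$ gives $g(Q)-g(P)\ge g(R)$, as required.

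\step{Part (iii).}
Here $\gamma=0$, so $b=0$ by Lemma~\ref{lem:upper}, and $g=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Write $D=D^f$. Both $\VI$ and $\dMK/m$ are unchanged by blow-ups, so in (i) and (ii) only necessity needs proof. We prove (iii) before (ii).

\step{Part (i).}
Invariance at $(\zero,\one)$ gives $f(G^{(k)})=kf(G)+nf(I_k)$. Hence Lemma~\ref{lem:log} applies, and $g=f-a\ell$ satisfies $g(G^{(k)})=kg(G)$. Identify $V$ with $\Z_n$, and index the vertices of $G^{(n)}$ and of $nG$ by $(v,i)\in\Z_n^2$. We apply \eqref{eq:S} for $g$ to three independent pairs.

In $G^{(n)}$, group the vertices by $i$ and by $v+i$. All blocks are copies of $G$, and the meet is $\zero$. Thus $2ng(G)\le ng(G)$, so $g\le0$ on all graphs. In $nG$, group the vertices by $v$ and by $v+i$. All blocks are edgeless, so $g(nG)\ge0$. Finally, arrange $n^2$ copies of $G$ in a square array and use its rows and columns. This gives
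\[
0\le2ng(nG)\le g(n^2G)+n^2g(G)\le n^2g(G).
\]
Hence $g=0$.

\step{Part (iii).}
Fix $G$ and put $u(k)=f(kG)/k-f(G)$. By Lemma~\ref{lem:pot}(i), $0\le u(k)\le C_0m$. Applying \eqref{eq:S} to the rows and columns of a $k\times k$ array of copies of $G$ gives $2u(k)\le u(k^2)$. Since $u$ is bounded, iteration forces $u=0$. Thus $f(kG)=kf(G)$ for every $G$, and $D$ is extensive. Since $D$ vanishes on $I_2$, we have $a=0$. Theorems~\ref{thm:split} and \ref{thm:univ}(i) give the result.

\step{Part (ii).}
Here $f(I_k)=0$ and $f(G^{(k)})=k^2f(G)$. We show that $f\le f(K_2)m$. For a non-negative integer vector $x$ indexed by $V$, let $F(x)$ be the value of $f$ on the graph in which each $u$ is replaced by $x_u$ twins. Let $\mathbf e_u$ be the unit vectors. Then $F(kx)=k^2F(x)$, and $F(x+\mathbf e_u)-F(x)$ is non-decreasing in $x$ by Lemma~\ref{lem:pot}(ii).

Fix $v$, and let $y$ satisfy $y_v=0$. The sequence $j\mapsto F(jy+k\mathbf e_v)$ is convex and vanishes at $j=0$. Therefore
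\[
F(y+k\mathbf e_v)\le k^{-1}F(ky+k\mathbf e_v)=kF(y+\mathbf e_v).
\]
By convexity in $k$, the limit $L(y)=\lim_kF(y+k\mathbf e_v)/k$ exists and satisfies
\begin{equation}\label{eq:L}
F(y+\mathbf e_v)-F(y)\le L(y)\le F(y+\mathbf e_v).
\end{equation}
The function $L$ has non-decreasing increments, $L(0)=0$, and $L(2y)=2L(y)$.

Now let $y$ be the indicator of $V\setminus v$, and let $u\ne v$. Expand $L(2y)-L(y)$ and $L(y)-L(0)$ as telescoping sums, raising the coordinates in the same order and starting with $u$. The first sum dominates the second term by term, and the totals are equal. The first terms are therefore equal, that is, $L(y+\mathbf e_u)-L(y)=L(\mathbf e_u)$. By \eqref{eq:L},
\[
f(v\mid V\setminus v)\le L(y)\le\sum_{u\ne v}\{L(y+\mathbf e_u)-L(y)\}=\sum_{u\ne v}L(\mathbf e_u)\le f(K_2)\deg v .
\]
Hence $f\le f(K_2)m$, and (iii) applies. If $m>0$, the average degree of $G^{(k)}$ tends to infinity, while both normalized distances between $P^{(k)}$ and $Q^{(k)}$ stay constant. So $D_G=b\,\dMK$.
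\end{proof}

\section{Proof of Theorem \ref{thm:class}}
\begin{proof}
Write $D=D^f$ and $f=a\ell+g$, as in the proof of Theorem~\ref{thm:split}.

\step{Reduction to one variable.}
Apply the criterion to the disjoint union of two connected graphs, with $A$ the partition into components. By (c), the cost $f(G)-f(C_1)-f(C_2)$ of splitting a connected graph into connected parts is one function of $(e_{11},e_{22},e_{12})$, the same for all graphs.

Let $p(k)$ be the value of $f$ on the path with $k$ edges, and put $r(G)=f(G)-p(m)$ for connected $G$. Then $r(G)-r(C_1)-r(C_2)$ is a function $\tau(e_{11},e_{22},e_{12})$, and splitting paths shows that $\tau(x,y,1)=0$. So attaching a leaf does not change $r$. Attaching leaves to $C_1$ or $C_2$ then shows that $\tau(x,y,j)$ depends only on $j$; call it $\tau_j$.

Take three long paths $X,Y,Z$, with one edge between $X$ and $Y$, one between $Y$ and $Z$, and $j$ between $X$ and $Z$. Separating $Z$ first or $Y$ first gives $\tau_{j+1}+\tau_1=\tau_2+\tau_j$. Thus $\tau_j=\beta(j-1)$ with $\beta=\tau_2$. Removing non-cut vertices one at a time gives $r(G)=\beta(m-n+1)$. Hence, for connected $G$,
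\begin{equation}\label{eq:Phi}
f(G)=\Phi(m)-\beta n,\qquad\text{where}\quad\Phi(k)=p(k)+\beta(k+1).
\end{equation}
Lemma~\ref{lem:pot}(ii), applied to a path with one or the other end removed, shows that $\Phi$ is convex.

\step{Three inequalities.}
Put $J(y)=\Phi(2y)-2\Phi(y)$ and $s(y)=\Phi(2y+2)-\Phi(2y)$. By convexity, $s$ is non-decreasing and
\begin{equation}\label{eq:J}
J(y+1)-J(y)=s(y)-2\{\Phi(y+1)-\Phi(y)\}\ge s(y)-s(\lceil y/2\rceil)\ge0 .
\end{equation}
Next, let $Y$ be a connected graph with $y$ edges and $n_Y\le\sqrt{2y}+2$ vertices. Add to $2Y$ two non-adjacent vertices $u$ and $v$, each joined to one vertex in each copy. Apply Lemma~\ref{lem:pot}(ii) to the complements of $u$ and of $v$. By \eqref{eq:ext} and \eqref{eq:Phi}, this gives $2\Phi(2y+2)\le\Phi(2y+4)+2\Phi(y)+2an_Y\log2$, that is,
\begin{equation}\label{eq:s}
s(y+1)-s(y)\ge J(y)-2an_Y\log2 .
\end{equation}
Finally, apply Lemma~\ref{lem:pot}(ii) for $g$ to the two halves of a path with $2y$ edges, which share one vertex. Since $J(y)=p(2y)-2p(y)-\beta$,
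\begin{equation}\label{eq:a}
J(y)\ge a\{(2y+1)\log(2y+1)-2(y+1)\log(y+1)\}-\beta .
\end{equation}
The expression in braces is asymptotic to $2y\log2$.

\step{Case 1: $J(y)\le0$ for all $y\ge0$.}
By \eqref{eq:a}, $a=0$, so $f$ is additive. By convexity, $b=\lim_y\Phi(y)/y$ exists in $(-\infty,\infty]$. For $y\ge1$, the ratio $\Phi(2^ky)/(2^ky)$ is non-increasing in $k$, so $b$ is finite and $\Phi(y)\ge by$. Also $\Phi(0)=-J(0)\ge0$. The function $w(y)=\Phi(y)-by$ is therefore non-negative, convex and $o(y)$, and hence non-increasing. Since $w(0)=\beta$, additivity and \eqref{eq:Phi} give
\[
f(P)=b\{m-|E_0(P)|\}+\Psi_w\{E_0(P)\}-w(0)n ,
\]
which yields the formula in (i). The metric property on $K_2$ gives $b+w(1)-2w(0)=f(K_2)>0$.

\step{Case 2: $J(y_0)>0$ for some $y_0$.}
By \eqref{eq:J}, $J$ is positive from $y_0$ onwards. We have $an_Y=o\{J(y)\}$, trivially if $a=0$ and by \eqref{eq:a} otherwise. Fix $\nu\in(1,2)$. Since $\sum_{i\ge1}\nu^{-i}>1$, there are $k$ and $\varepsilon>0$ with $1+(1-\varepsilon)\sum_{i=1}^k\nu^{-i}\ge\nu$. For all large $y$, \eqref{eq:J} and \eqref{eq:s} give
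\[
J(y+1)\ge J(y)+s(y)-s(y-k)\ge J(y)+(1-\varepsilon)\sum_{i=1}^kJ(y-i).
\]
By induction, $J(y)\ge c_\nu\nu^y$ for some $c_\nu>0$ and all large $y$. As $p$ is non-negative and non-decreasing, $p(m)\ge J(\lfloor m/2\rfloor)+\beta$. By \eqref{eq:Phi}, every connected graph with $m$ large satisfies $f(G)\ge c_\nu\nu^{\lfloor m/2\rfloor}-|\beta|(m+1)$. Taking $\nu>\lambda^2$ proves (ii).

\step{The converse.}
For $b$ and $w$ as in (i), put $\Gamma(T)=b|T|+\Psi_w(E\setminus T)-w(0)n$. Adding an edge to $T$ changes $\Gamma$ by
\[
b+w(x+y+1)-w(x)-w(y)\qquad\text{or}\qquad b+w(z+1)-w(z),
\]
according as it joins components of $(V,T)$ with $x$ and $y$ edges or lies within a component with $z$ edges. By convexity, both expressions are non-decreasing in their arguments. Since $w$ is non-negative and non-increasing, the first is at most $b+w(x+1)-w(x)$, and so it is at most the second when $z\ge x$. The increments of $\Gamma$ are therefore non-decreasing in $T$, and they lie between $b+w(1)-2w(0)>0$ and $b$.

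It follows that $f(G)=\Gamma(E)$ is an additive potential and that $D^f$ satisfies the stated bounds. A contiguous partition is determined by its cut set, so $D^f$ is a metric on $\Pi_G(V)$. The criterion is clear from the formula.

\step{Sharpness of $\sqrt2$.}
Let $f$ be additive, with $f(G)=\Phi(m)=2^{m/2}-1$ on connected graphs. The function $\xi(x,y)=\Phi(x+y+1)-\Phi(x)-\Phi(y)$ is positive and non-decreasing. Deleting any edge thus decreases $f$ strictly, so $D^f$ separates contiguous partitions. The criterion holds by construction. It remains to verify \eqref{eq:S}, and we may assume that $G$ is connected.

By superadditivity of $\Phi$, we have $f(P)\le\Phi(m-|E_0(P)|)$. If $P$ and $Q$ each cut at least two edges, then $f(P)+f(Q)\le2\Phi(m-2)\le\Phi(m)$. If either cuts no edge, then \eqref{eq:S} is an equality. Suppose that one of them, say $P$, cuts exactly one edge. This edge is a bridge, with $x$ and $y$ edges on its two sides, and $f(G)-f(P)=\xi(x,y)$. The difference $f(Q)-f(P\wedge Q)$ is zero if $Q$ cuts the bridge, and otherwise equals $\xi(x',y')$ for some $x'\le x$ and $y'\le y$. This proves \eqref{eq:S}.
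\end{proof}

\section{Proofs of Corollaries \ref{cor:counts} and \ref{cor:sbm}}
\begin{proof}[Proof of Corollary \ref{cor:counts}]
The cost of a split under $n\,\VI$ depends only on $|C_1|$ and $|C_2|$. Hence the cost under $D^\partial=D^g$ is also a function of the five counts. By additivity, this cost is zero if $e_{12}=0$, and it is unchanged when isolated vertices or isolated edges are added inside either side.

Compare a split having $e_{12}=j\ge1$ with a split of $jK_2$ that cuts all $j$ edges. Adding isolated edges and then isolated vertices to the two graphs makes their five counts agree. Both splits therefore cost $jg(K_2)$. Removing vertices one at a time gives $g=g(K_2)m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
If $b=0$, then Theorem~\ref{thm:univ}(ii) gives $D_G=a\,n\,\VI$, which is excluded. Since $n\,\VI\le n\log n$ and $m\le n^2$, Theorem~\ref{thm:univ}(i) gives $D_G=b\,\dMK+o(n^2)$, uniformly over graphs and partitions. The limits now follow from those for $\dMK$ in \citet[Theorems 4(i) and 5(i)]{bsm2026}.
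\end{proof}

\end{document}
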